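\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\clran}{\overline{\operatorname{ran}}\,}

\begin{document}

\begin{center}
{\Large\sc Cross-Component Registration with Several Latent Curves:\\[2mm]
Generic Identifiability of Warped and Shifted Factor Models}\\[5mm]
Claude. Autonomous unpublished manuscript\\[7mm]
{\sf ABSTRACT}
\end{center}

\noindent
Cross-component registration finds time relations in multivariate functional data by treating the components as displaced copies of one latent curve. We study the model in which each of $p$ components is a mixture of $R$ latent curves, and each latent curve enters each component through its own smooth nonlinear warp and time-varying loading. The latent curves may be Gaussian, nonstationary and correlated. They are required to be jointly nondegenerate, with a common finite order of smoothness. For generic warps, almost everywhere nonzero loadings, and residuals smoother than the latent curves, we prove that the covariance determines the minimal $R$, the cross-component warps, and the loadings up to scale, as soon as $p\ge R+1$. The rotational indeterminacy of factor analysis thus disappears. The bound on $p$ cannot be lowered. For uncorrelated residuals of any roughness, $p\ge 2R+2$ gives identifiability within the generic class. With smoother residuals, a minimum distance estimator over a compact class, with known $R$ and smoothness constants, recovers the warps at a polynomial rate at almost every time. For constant nonzero loadings and generic shifts on the line, one noise-free subject and $R+1$ components suffice if the translates of the latent curves are linearly independent.

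\medskip\noindent
KEY WORDS: Factor rotation; Functional data analysis; Identifiability; Multivariate functional data; Shifted factor analysis; Time warping.

\section{Introduction}

The components of a multivariate functional observation often pass through the same events at different times. Carroll, M\"uller and Kneip (2021) made these time relations the object of inference. In their cross-component registration (XCR) model, the components of a subject are shifted copies of one latent curve, and the shifts are shared by the population. They pointed to two restrictions of the approach: the components need a common shape, and the time relations need to be close to shifts.

Later work relaxed the second restriction and kept the first. The latent deformation model of Carroll and M\"uller (2023), also studied by Arribas-Gil and L\'opez-Pintado (2026), has nonlinear warps, but every curve is a rescaled and warped copy of a single template. This is the rank-one regime in which Chakraborty and Panaretos (2021) proved identifiability of univariate registration. Many systems, however, are driven by more than one process. Human growth has long been described as the sum of a prepubertal and a pubertal part (St\"utzle et al., 1980). If legs and trunk receive these parts in different proportions and with different delays, their curves have different shapes. There is then one time relation for each part, and no single warp aligns the two curves.

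Allowing several latent curves turns XCR into a factor model, and factor models are identified only up to rotation (Anderson and Rubin, 1956). Harshman, Hong and Lundy (2003) introduced shifted factor analysis. They argued, with support from synthetic data, that factors which shift independently cannot be rotated. Hong (2009) extended the model to warps. In signal processing, delayed mixtures are usually separated by assuming that the sources are sparse or uncorrelated (Y{\i}lmaz and Rickard, 2004; Omlor and Giese, 2011). Heurtebise et al.\ (2025) prove identifiability for delays and dilations when the sources are independent and each view is an invertible mixture of them. To our knowledge, there is no identifiability theorem for nonparametric warps of correlated latent curves when each component is a single scalar mixture.

We prove such a theorem, with the smallest possible number of components. Suppose that the latent curves are jointly nondegenerate of some finite order of smoothness, that the residuals are smoother, and that the loadings are nonzero almost everywhere. Then $R+1$ components identify $R$ factors for generic warps. Four growth modalities can therefore carry three latent curves, each with its own nonlinear time relations. The assumption on the latent curves is invariant under rotation, so the uniqueness comes from the warps.

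Section 2 sets up the model. Section 3 describes the conditions on the warps and an estimator. The results are stated in Section 4 and their limitations are discussed in Section 5. All proofs are in the Appendix.

\section{A Warped Factor Model for Multivariate Time Relations}

A \emph{warp} is a $C^\infty$ map of $[0,1]$ onto itself with positive derivative. Subjects are independent copies of a process $X=(X_1,\dots,X_p)^T$ of the form
\begin{equation}\label{model}
X_j(t)=\sum_{r=1}^R a_{jr}(t)\,Z_r\{\psi_{jr}(t)\}+U_j(t),\qquad t\in[0,1].
\end{equation}
The latent curves $Z_r$ and residuals $U_j$ are random elements of $L^2[0,1]$ with finite second moments. The warps $\psi_{jr}$ and the loadings $a_{jr}\in C^\infty[0,1]$ are fixed and unknown. We call $\vartheta=(a_{jr},\psi_{jr})_{j,r}$ a \emph{system}, and its $r$th column a \emph{factor}. In a system, each latent time must be seen by some component. That is, the vector $(a_{jr}\{\psi_{jr}^{-1}(u)\})_{j\le p}$ must be nonzero for all $r$ and $u$.

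Two factors $(a_j,\psi_j)_j$ and $(\tilde a_j,\tilde\psi_j)_j$ are \emph{equivalent} if
\[
\tilde\psi_j=h\circ\psi_j,\qquad \tilde a_j=a_j\cdot(\kappa\circ\psi_j),\qquad j=1,\dots,p,
\]
for a warp $h$ and a smooth function $\kappa$ without zeros. Such a change is absorbed by the latent curve. It leaves unchanged the \emph{cross-component warps}
\[
\tau^r_{kj}=\psi_{kr}^{-1}\circ\psi_{jr},
\]
which give the time at which component $k$ reaches the stage of latent curve $r$ that component $j$ reaches at a given time.

Functions on $[0,1]$ are extended by zero. Write $\langle Z,f\rangle=\sum_r\int Z_rf_r$ and
\[
\|f\|_{-s}^2=\frac1{2\pi}\sum_r\int(1+\omega^2)^{-s}|\hat f_r(\omega)|^2\,d\omega .
\]
We use the following conditions, in which $\sd$ is the standard deviation.
\begin{enumerate}[label=(A\arabic*)]
\item For some $s>1/2$ and $M\ge1$, we have $M^{-1}\|f\|_{-s}\le\sd\langle Z,f\rangle\le M\|f\|_{-s}$ for all $f\in L^2([0,1],\RR^R)$.
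\item For some $s'>s$, we have $\sd\langle U,f\rangle\le M\|f\|_{-s'}$ for all $f\in L^2([0,1],\RR^p)$.
\item $U_1,\dots,U_p$ are uncorrelated with each other and with $Z$.
\end{enumerate}
Condition (A1) holds for stationary processes whose spectral density matrix has all eigenvalues of order $(1+\omega^2)^{-s}$. Nonsingular mixtures of independent Mat\'ern processes of a common order are examples. It is preserved when $Z(t)$ is multiplied by a smooth invertible matrix function. For centered $Z$, it is also preserved by subject-specific warps that are independent of $Z$ and range over a compact set. As in XCR, such warps can be left inside the latent curves. Some richness of $Z$ is necessary: if $Z_r$ were a random multiple of a fixed smooth positive function, the loadings could absorb any warp.

Conditions (A2) and (A3) are alternatives. Under (A2) the residuals may be correlated with each other and with $Z$. Under (A3) they may be arbitrarily rough.

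\section{Cross-Component Registration with Several Factors}

\subsection{Circuits}

With one factor, time relations are transitive: passing from component to component and back returns one to the starting time. With several factors this need not happen. A \emph{circuit} is a cyclic sequence $j_1,r_1,\dots,j_k,r_k$ with $k\ge2$, $j_l\ne j_{l+1}$ and $r_l\neq r_{l+1}$, where indices are taken modulo $k$. Its \emph{circuit map} is
\[
g=\tau^{r_k}_{j_1j_k}\circ\cdots\circ\tau^{r_2}_{j_3j_2}\circ\tau^{r_1}_{j_2j_1}.
\]
The circuit is \emph{simple} if the $j_l$ are distinct and the $r_l$ are distinct. We call a system \emph{regular} if it has the following properties.
\begin{enumerate}[label=(P\arabic*)]
\item Every $a_{jr}$ is nonzero almost everywhere.
\item The fixed points of every circuit map form a Lebesgue null set.
\item If $g$ is the map of a simple circuit and $g(t)=t\in[0,1]$, then $g'(t)\ne1$.
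\end{enumerate}
Proposition~\ref{generic} below shows that (P2) and (P3) hold generically.

The reason to expect uniqueness is as follows. A narrow spike in one latent curve appears at $p$ places, one in each component. Under (P2), and for $p\geq 3$, a finite combination of two or more spikes appears at more than $p$ places. The factors are thus the sparsest patterns that the model can produce, a principle familiar from dictionary learning (Spielman, Wang and Wright, 2012). The difficulty lies with infinite combinations. One appearance of a spike can be cancelled by a spike in another latent curve, whose other appearances are cancelled in turn, and so on. Such cascades can converge when $p\le R$. The main step of the proof shows that they cannot when $p>R$, whatever the sizes of the loadings and warps.

\subsection{Estimation}

Write (\ref{model}) as $X=\cA_\vartheta Z+U$. The adjoint of $\cA_\vartheta$ is
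\[
(\cA_\vartheta^*f)_r=\sum_j(a_{jr}f_j/\psi_{jr}')\circ\psi_{jr}^{-1}.
\]
It is bounded in each norm $\|\cdot\|_{-s}$, because Sobolev spaces are invariant under smooth multipliers and diffeomorphisms. Under (A1) and (A2), the quantity $\sigma(f)=\sd\langle X,f\rangle$ satisfies
\begin{equation}\label{compat}
\sigma(f)\in I_\vartheta(f)=\big[\,M^{-1}\|\cA_\vartheta^*f\|_{-s}-M\|f\|_{-s'},\ M\|\cA_\vartheta^*f\|_{-s}+M\|f\|_{-s'}\,\big]
\end{equation}
for all $f$. This relation does not involve the latent covariance, and it suggests the criterion
\[
\Lambda(\vartheta)=\sup_{\|f\|_2=1}\operatorname{dist}\{\sigma(f),I_\vartheta(f)\}.
\]
Let $\hat\Sigma_n$ estimate the covariance operator $\Sigma$ of $X$. Define $L_n$ like $\Lambda$, with $\max(\langle\hat\Sigma_nf,f\rangle,0)^{1/2}$ in place of $\sigma(f)$. Let $\Theta$ be a set of systems with $R$ factors that is compact in the $C^\infty$ topology and normalized by $\psi_{1r}(t)=t$. The normalization loses no generality. Both criteria are lower semicontinuous on $\Theta$, and we let $\hat\vartheta_n$ be a minimizer of $L_n$ over $\Theta$.

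\section{Theoretical Results}

In the main result, the competing representation need not be regular. It may have any number of factors, vanishing loadings, or no warping at all.

\begin{Theorem}\label{main}
Let $X$ and $\tilde X$ follow (\ref{model}) with systems $\vartheta$ and $\tilde\vartheta$, having $R$ and $\tilde R$ factors. Let both satisfy (A1) and (A2), possibly with different constants. Suppose that $\vartheta$ is regular and $p\ge R+1$. If $X$ and $\tilde X$ have the same covariance, then every factor of either system is equivalent to a factor of the other. In particular $\tilde R\ge R$, and if $\tilde R=R$ the systems agree up to equivalence and the order of the factors.
\end{Theorem}

The proof needs only that each covariance is bounded by a multiple of the other. For Gaussian processes, the Feldman--H\'ajek theorem says that this holds unless the two laws are mutually singular. So if the conclusion fails for two Gaussian models that satisfy the other assumptions, one fully observed subject distinguishes them without error.

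The next two results show that the conditions on the warps are generic and that the condition on $p$ is sharp. Let $\varphi_0(t)=t(1-t)$. List the open intervals with rational endpoints in $(0,1)$ as $I_1,I_2,\dots$, and let $\varphi_k\ge0$ be smooth and positive exactly on $I_k$.

\begin{Proposition}\label{generic}
Given any warps $\psi^0_{jr}$, put $\psi_{jr}=\psi_{jr}^0+\sum_{k\ge0}c_k\xi_{jrk}\varphi_k$, where the $\xi_{jrk}$ are independent and uniform on $[-1,1]$. Let the $c_k>0$ be so small that the series always converges in $C^\infty$ to a warp. Then (P2) and (P3) hold with probability one.
\end{Proposition}

\begin{Proposition}\label{sharp}
Let $2\le p\le R$, let $U=0$, and let $Z$ satisfy (A1). For any warps $\psi_{jr}$ there are positive constant loadings with the following property. For every $p\times p$ array of warps, the same process $X$ has a representation with those warps, positive constant loadings, no residual, and latent curves satisfying (A1).
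\end{Proposition}

Rough component-specific residuals can be allowed at the price of more components. For comparison, the condition of Anderson and Rubin (1956) in ordinary factor analysis requires $p\ge2R+1$ and leaves the rotation undetermined.

\begin{Theorem}\label{noise}
Let $X$ and $\tilde X$ follow (\ref{model}) with regular systems, and let both satisfy (A1) and (A3). Suppose that $p\ge2\max(R,\tilde R)+2$. If the cross-covariances between distinct components agree, then $\tilde R=R$ and the systems agree up to equivalence and the order of the factors.
\end{Theorem}

Identification in Theorem~\ref{main} is stable enough to give a rate.

\begin{Theorem}\label{rate}
Suppose that (A1) and (A2) hold with the constants used in $L_n$, that the true system is regular and belongs to $\Theta$, and that $p\ge R+1$. Let $\|\hat\Sigma_n-\Sigma\|_{\rm op}=O_p(\gamma_n)$ with $\gamma_n\to0$. Then, after relabeling the factors, $\sup_t|\hat\psi_{jr}(t)-\psi_{jr}(t)|\to0$ in probability, and
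\[
\hat\psi_{jr}(t)-\psi_{jr}(t)=O_p\big(\gamma_n^{1/(2s)}\big)\qquad\text{for almost every }t .
\]
\end{Theorem}

For fully observed curves with finite fourth moments one may take $\gamma_n=n^{-1/2}$. The data enter only through $\hat\Sigma_n$, so covariance estimators for sparse and noisy designs (Yao, M\"uller and Wang, 2005) may also be used.

Shifts commute, so long circuits close up and the analogue of (P2) fails. They need a separate argument, which turns out to require only one subject.

\begin{Theorem}\label{shift}
Let $X_j(t)=\sum_{r=1}^Ra_{jr}Z_r(t-\theta_{jr})$ for $t\in\RR$ and $j=1,\dots,p$, with $p\ge R+1$ and constants $a_{jr}\ne0$. Suppose that the differences $\theta_{jr}-\theta_{1r}$, $j\ge2$, $r\le R$, are linearly independent over $\mathbb Q$. Suppose also that the functions $Z_r(\cdot-\theta)$, $r\le R$, $\theta\in\RR$, are linearly independent. Then every representation $X_j(t)=\sum_{r=1}^{\tilde R}\tilde a_{jr}\tilde Z_r(t-\tilde\theta_{jr})$ with $\tilde R\le R$ has $\tilde R=R$ and, after relabeling,
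\[
\tilde a_{jr}=\kappa_ra_{jr},\qquad\tilde\theta_{jr}=\theta_{jr}+h_r
\]
for constants $\kappa_r\ne0$ and $h_r$.
\end{Theorem}

The first condition holds for Lebesgue almost all shifts. The second holds, for example, for Gaussian peaks of distinct widths. This gives a precise form, in continuous time, of the uniqueness put forward by Harshman, Hong and Lundy (2003).

\section{Concluding Remarks}

Cross-component registration does not need a common shape. Under (A1) and (A2), a regular system of $p$ components can carry $p-1$ distinct sets of nonlinear time relations, and the differences between them are what separate the factors.

Several restrictions remain. Condition (A1) is imposed on competing representations as well, and it excludes latent processes that have finite rank or are infinitely smooth. We identify warps and loadings, and make no claim about recovering the latent curves of an individual. We do not know whether $2R+2$ in Theorem~\ref{noise} or the exponent in Theorem~\ref{rate} is optimal. The estimator uses the constants $s$, $s'$ and $M$, and we have not studied its computation or its behavior on data.

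\appendix
\section{Appendix: Proofs}

\subsection{Localization to orbits}

We first replace $\cA_\vartheta$ by a sparse matrix. Passing from weighted composition operators to matrices indexed by orbits is a standard idea for functional equations (Antonevich, 1996).

Fix an integer $q>s$ and $\beta\in C_c^\infty(\RR)$ such that $\phi=\beta^{(q)}$ satisfies $(2\pi)^{-1}\int|\xi|^{-2s}|\hat\phi(\xi)|^2d\xi=1$. For $x\in(0,1)$ and small $\delta>0$, define the \emph{spike} $\phi_{x,\delta}(t)=\delta^{-s-1/2}\phi\{(t-x)/\delta\}$. Then
\begin{equation}\label{gram}
\langle\phi_{x,\eps d},\phi_{x',\eps d'}\rangle_{-s}
=\frac{(dd')^{1/2-s}}{2\pi}\int\frac{\hat\phi(d\xi)\overline{\hat\phi(d'\xi)}}{(\eps^2+\xi^2)^s}\,e^{-i\xi(x-x')/\eps}\,d\xi .
\end{equation}
By dominated convergence and the Riemann--Lebesgue lemma, spikes whose centers stay apart are asymptotically orthonormal as $\eps\to0$. Also $\|\phi_{x,\delta}\|_2=O(\delta^{-s})$, and $\|\phi_{x,\delta}\|_{-s'}=O(\delta^{\min(s',q)-s})\to0$ for $s'>s$.

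\begin{Lemma}\label{local}
For a smooth function $a$ and a warp $\psi$, as $\delta\to0$,
\[
\big\|(a\phi_{x,\delta}/\psi')\circ\psi^{-1}-a(x)\psi'(x)^{s-1/2}\phi_{\psi(x),\delta\psi'(x)}\big\|_{-s}\to0,
\]
uniformly over compact sets of pairs $(a,\psi)$.
\end{Lemma}

\begin{proof}
For smooth $z$ write $(a\cdot z\circ\psi)^{(q)}=\sum_{k\le q}e_k\cdot z^{(k)}\circ\psi$, where $e_q=a\psi'^q$. Integrating by parts against $z$ gives
\[
(a\phi_{x,\delta}/\psi')\circ\psi^{-1}(u)=\delta^{q-s-1/2}\sum_{k=0}^q(-1)^{q-k}\partial_u^k\Big[b_{k,\delta}\Big(\frac{u-\psi(x)}\delta\Big)\Big].
\]
Here $b_{k,\delta}(y)=(e_k/\psi')(t)\,\beta\{(t-x)/\delta\}$ with $t=\psi^{-1}\{\psi(x)+\delta y\}$. These functions converge in $C_c^\infty$ to $(e_k/\psi')(x)\,\beta\{y/\psi'(x)\}$. The Fourier transform gives
\[
\|\partial^k[b(\cdot/\delta)]\|_{-s}\le C\delta^{1/2-\max(k-s,0)}\|b\|_{H^q}.
\]
So the terms with $k<q$ tend to zero, and in the last term $b_{q,\delta}$ may be replaced by its limit. This yields the stated expression, and all bounds are uniform on compact sets.
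\end{proof}

Call $c=(j,t)$ an \emph{observed node} and $v=(r,u)$ a \emph{latent node}, for $t,u\in(0,1)$. Join them if $u=\psi_{jr}(t)$, and give this edge the weight
\[
A_{cv}=a_{jr}(t)\psi_{jr}'(t)^{s-1/2}.
\]
Put $A_{cv}=0$ for other pairs. Latent nodes have $p$ neighbors and observed nodes have $R$. Hence $A$ is a bounded operator between the $\ell^2$ spaces on any union of connected components of this graph.

Let $G$ be the countable group generated by the warps of the one or two systems under consideration. Let $x_0\in(0,1)$ not be an isolated fixed point of any element of $G$; this excludes countably many points. If $g(x_0)=x_0$, then $g'(x_0)=1$. Therefore $d\{g(x_0)\}=g'(x_0)$ defines a function on the orbit $O=Gx_0$, and $d\{\psi(t)\}=\psi'(t)d(t)$ for $\psi\in G$.

For a finitely supported vector $\eta$ on the observed nodes with times in $O$, let $f_{\eta,\eps}$ have components $\sum_t\eta_{(j,t)}\phi_{t,\eps d(t)}$. Use the same notation for vectors on latent nodes. By (\ref{gram}) and Lemma~\ref{local}, as $\eps\to0$,
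\begin{equation}\label{transfer}
\|\cA_\vartheta^*f_{\eta,\eps}-f_{A^T\eta,\eps}\|_{-s}\to0,\qquad
\|f_{\eta,\eps}\|_{-s}\to\|\eta\|,\qquad \|f_{\eta,\eps}\|_{-s'}\to0 .
\end{equation}

\subsection{A matching lemma}

The next lemma says that a set of latent nodes of positive measure cannot supply one unit of mass to each of its neighbors if each node supplies at most one unit in total. For measure-preserving maps this would follow from $p>R$ by integration. Warps distort measure, so we argue at the left edge of the set. The weights in Case 1 are inspired by the construction of Patterson (1976).

\begin{Lemma}\label{hall}
Assume (P3) and $p>R$. Let $V_1,\dots,V_R\subset[0,1]$ be Borel sets, and let $w_{jr}\ge0$ be Borel functions vanishing outside $V_r$. Suppose that, for all $r$ and $j$ respectively and almost everywhere,
\begin{equation}\label{match}
\sum_jw_{jr}(u)\le1,\qquad \sum_rw_{jr}\{\psi_{jr}(t)\}\ge\max_r1_{V_r}\{\psi_{jr}(t)\}.
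\end{equation}
Then every $V_r$ is a null set.
\end{Lemma}

\begin{proof}
We use the following reduction twice. Consider a finite bipartite graph with more rows $j$ than columns $r$ and no isolated row, and let $N(\cdot)$ denote sets of neighbors. Choose a minimal set $J$ of rows with $|J|>|N(J)|$. The subgraph on $J\cup N(J)$ is connected, by minimality. In this subgraph
\begin{equation}\label{surplus}
|N(T)|>|T|\quad\text{for every nonempty set $T$ of columns},
\end{equation}
since otherwise $J\setminus N(T)$ would be a smaller choice of $J$.

Suppose that the lemma is false, and discard the indices $r$ for which $V_r$ is null. Put $u_r=\operatorname{ess\,inf}V_r$ and $t_j=\min_r\psi_{jr}^{-1}(u_r)$. Join $j$ to $r$ if $\psi_{jr}(t_j)=u_r$. For any other pair, $\psi_{jr}(t)<u_r$ near $t_j$. So on a small interval $[t_j,t_j+\delta]$, only neighbors of $j$ contribute to (\ref{match}). Apply the reduction to this graph and keep only the resulting rows and columns.

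Move the origins of the time axes to $t_j$ and $u_r$. On each edge we now have $\psi_{jr}(0)=0$, and we put $\lambda_{jr}=\psi_{jr}'(0)$. Let
\[
\alpha=\sup\Big\{\gamma:\sum_r\int_{V_r}u^{-\gamma}du<\infty\Big\}\in[1,\infty].
\]

\emph{Case 1: $\alpha<\infty$.} Fix a small $\rho>0$, and put
\[
k_L(u)=\min(u^{-\alpha-\rho},Lu^{-\alpha+\rho}),\qquad m_r=\int_{V_r}k_L<\infty,\qquad \bar w_{jr}=m_r^{-1}\int w_{jr}k_L .
\]
Then $\sum_j\bar w_{jr}\le1$. The set $T=\{r:\int_{V_r}u^{-\alpha-\rho}du=\infty\}$ is nonempty. As $L\to\infty$, we have $m_r\to\infty$ for $r\in T$, and $m_r=O(1)$ for the other $r$.

As a function of $\log u$, the function $\log k_L$ has slope within $\rho$ of $-\alpha$. Outside any neighborhood of zero, $k_L$ is bounded uniformly in $L$. A change of variables therefore gives, for each edge and each function $0\le h\le1_{V_r}$,
\[
\int_0^\delta h\{\psi_{jr}(t)\}k_L(t)\,dt=e^{O(\rho)}\lambda_{jr}^{\alpha-1}\int hk_L+O(1).
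\]
The constant in $O(\rho)$ depends on neither $\rho$ nor $L$, and $O(1)$ is bounded in $L$.

Let $j\in N(T)$ and $\mu_{jr}=\lambda_{jr}^{\alpha-1}m_r$. Integrating the second part of (\ref{match}) against $k_L$ gives
\[
\max_{r\in N(j)}\mu_{jr}\le e^{C\rho}\sum_{r\in T\cap N(j)}\bar w_{jr}\mu_{jr}+O(1).
\]
The left side tends to infinity, so $1\le e^{C\rho}\sum_{r\in T}\bar w_{jr}+o(1)$. Summing over $j$ yields $|N(T)|\le e^{C\rho}|T|$. For small $\rho$ this contradicts (\ref{surplus}).

\emph{Case 2: $\alpha=\infty$.} The function $F_r(x)=|V_r\cap[0,x]|$ is positive for $x>0$ and is $O(x^\gamma)$ for every $\gamma$. Hence $x_r(\eps)=\min\{x:F_r(x)=\eps\}$ tends to zero with $\eps$, and $\log x_r(\eps)=o(\log\eps)$. For a fixed integer $m\ge2$, the nonnegative numbers $\sum_r\log\{x_r(m^{-k})/x_r(m^{-k-1})\}$, defined for large $k$, thus have partial sums $o(k)$. Choose $k\ge m$ for which this number is below $1/m$. Put $\eps_m=m^{-k}$, $x_r=x_r(\eps_m)$ and $x_r'=x_r(\eps_m/m)$. As $m\to\infty$,
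\[
x_r\to0,\qquad x_r'/x_r\to1,\qquad F_r(x_r)=\eps_m,\qquad F_r(x_r')=o(\eps_m).
\]

Let $y_j=\min_{r\in N(j)}x_r/\lambda_{jr}$. Along a subsequence, $\lambda_{jr}y_j/x_r\to\ell_{jr}\in[0,1]$ on each edge. Call the edge \emph{tight} if $\ell_{jr}=1$. Every row has a tight edge. Around a cycle of tight edges, the alternating product of the $\lambda_{jr}$ would equal one. This product is the derivative of a simple circuit map at a fixed point, so (P3) excludes such cycles. Applying the reduction to the tight edges therefore gives a tree. It satisfies (\ref{surplus}) and contains all tight edges at its rows.

Fix a column $r_0$ of the tree. Transporting $u\in[0,x_{r_0}]$ along the tree gives points $t_j(u)$ and $u_r(u)$, with $u_{r_0}(u)=u$ and $\psi_{jr}\{t_j(u)\}=u_r(u)$ on its edges. By tightness, $t_j(u)\le\{1+o(1)\}y_j$. For a non-tight edge $(j,r)$ at a row of the tree, it follows that
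\[
\psi_{jr}\{t_j(u)\}\le\{\ell_{jr}+o(1)\}x_r\le x_r'
\]
for large $m$. The map $u\mapsto\psi_{jr}\{t_j(u)\}$ is a fixed diffeomorphism, so the set of $u$ that it sends into $V_r$ has measure $o(\eps_m)$.

Since $F_{r_0}(x_{r_0})=\eps_m$, some $u\in V_{r_0}\cap[0,x_{r_0}]$ avoids all these sets and is such that (\ref{match}) holds at all transported points. Let $T$ be the set of columns of the tree with $u_r(u)\in V_r$. It contains $r_0$. Every row adjacent to $T$ in the tree satisfies $\sum_{r\in T}w_{jr}\{u_r(u)\}\ge1$, because its non-tight edges contribute nothing. Summing over these rows gives $|N(T)|\le|T|$, which contradicts (\ref{surplus}).
\end{proof}

\subsection{Sparse vectors in the range}

Write $\clran A$ for the closure of the range of $A$ in $\ell^2$. The proof below uses a link between resolvents on trees and matchings, in the spirit of Bordenave, Lelarge and Salez (2011).

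\begin{Lemma}\label{sparse}
Assume (P1)--(P3) and $p>R$. For almost every $x_0$, the graph over $O$ is a forest with nonzero weights, and the following hold.
\begin{enumerate}[label=(\alph*)]
\item If $Az^k\to0$ in $\ell^2$, then $z^k\to0$ coordinatewise. In particular, $A$ is injective.
\item Every $y\in\clran A$ with at most $p$ nonzero entries is a multiple of a column of $A$.
\end{enumerate}
\end{Lemma}

\begin{proof}
A cycle through $(j,t)$ makes $t$ a fixed point of a circuit map. There are countably many circuits, and $G$ preserves null sets. So, after removing a $G$-invariant Borel null set, every connected component is a tree with nonzero weights.

Let $Q$ be the projection onto the orthogonal complement of $\clran A$. For an edge $(c,v)$, let the \emph{branch} $\mathcal B$ at $v$ through $c$ be the part of the tree that contains $c$ when this edge is deleted. Then $A(z1_{\mathcal B})=(Az)1_{\mathcal B}-A_{cv}z_v\delta_c$, where $\delta_c$ is the unit vector at $c$. Hence
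\begin{equation}\label{branch}
A_{cv}z_v\,Q\delta_c=Q\{(Az)1_{\mathcal B}\}.
\end{equation}

\emph{Step 1: the set $S=\{c:Q\delta_c=0\}$ is null.} For an observed node $c$, let $z^\eps=(A^TA+\eps)^{-1}A^T\delta_c$, which minimizes $\|Az-\delta_c\|^2+\eps\|z\|^2$. Put $w^\eps(c,v)=A_{cv}z_v^\eps$. Then
\[
\sum_cw^\eps(c,v)=[(A^TA+\eps)^{-1}A^TA]_{vv}\le1,\qquad
\sum_vw^\eps(c,v)=[AA^T(AA^T+\eps)^{-1}]_{cc}<1,
\]
and the second sum tends to $1-\|Q\delta_c\|^2$ as $\eps\to0$.

To see that $w^\eps\ge0$, multiply $z^\eps$ by a scalar on the side of the edge $(c,v)$ that contains $v$. The derivative of the objective vanishes when the scalar is one. This gives
\[
w^\eps(c,v)\Big\{1-\sum_{v'}w^\eps(c,v')\Big\}=E_v\ge0,
\]
where $E_v$ is the part of the objective coming from the nodes on that side.

The resolvents are uniform limits of polynomials in $A^TA$, whose entries are finite sums over walks. So $w^\eps$ is a Borel function of the edge, and $S$ is a Borel set.

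Let $V_r$ be the set of $u$ such that all neighbors of $(r,u)$ lie in $S$. Suppose that $c\in S$, so that $Az^\eps\to\delta_c$. Let $v=(r,u)$ be a neighbor of $c$ with $u\notin V_r$. Then $v$ has a neighbor $c'\notin S$, and the branch at $v$ through $c'$ does not contain $c$. By (\ref{branch}), $z^\eps_v\to0$. Consequently the functions
\[
w^\eps_{jr}(u)=1_{V_r}(u)\,w^\eps\{(j,\psi_{jr}^{-1}(u)),(r,u)\}\in[0,1]
\]
satisfy $\sum_rw_{jr}^\eps\{\psi_{jr}(t)\}\to1$ for $(j,t)\in S$. Take weak limits $w_{jr}$ in $L^2[0,1]$ along a sequence $\eps\to0$. Then $\sum_jw_{jr}\le1$, and $\sum_rw_{jr}\{\psi_{jr}(t)\}=1$ for almost every $(j,t)\in S$. Since $\psi_{jr}(t)\in V_r$ implies $(j,t)\in S$, condition (\ref{match}) holds. By Lemma~\ref{hall} all $V_r$ are null. So all $w_{jr}$ vanish almost everywhere, and $S$ is null.

\emph{Step 2.} For almost every $x_0$, no node over $O$ lies in $S$. Part (a) then follows from (\ref{branch}).

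For (b), let $Az^k\to y$. By (\ref{branch}), each $z_v^k$ converges to some $z_v$, and $z_v=0$ if $y$ vanishes on some branch at $v$. Moreover $y=Az$ entry by entry. If $z_v\ne0$, all $p$ branches at $v$ meet the support of $y$. Two such nodes in different trees would force $2p$ nonzero entries. Two in the same tree can occur only if $R\ge2$, so that $p\ge3$. At each of them, $p-1$ branches do not contain the other node. These $2(p-1)>p$ branches are disjoint, which is again impossible. So at most one $z_v$ is nonzero.
\end{proof}

\subsection{Proofs of Theorems \ref{main}--\ref{rate}}

\begin{proof}[Proof of Theorem \ref{main}]
We use only that both systems satisfy (\ref{compat}) with the same $\sigma$, each with its own constants.

The two orders $s$ agree. Otherwise, normalize spikes by the smaller order, and place one at a point where the corresponding system has a nonzero loading. For that system, (\ref{compat}) and Lemma~\ref{local} give $\liminf\sigma>0$ as the spike narrows. For the other system they give $\sigma\to0$.

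Let $B$ be the matrix of $\tilde\vartheta$ over $O$. By (\ref{compat}) and (\ref{transfer}),
\[
C^{-1}\|A^T\eta\|\le\|B^T\eta\|\le C\|A^T\eta\|
\]
for finitely supported $\eta$, with $C$ independent of $\eta$. This extends to $\ell^2$, so $\ker A^T=\ker B^T$ and $\clran A=\clran B$. Each column of $B$ is nonzero and has at most $p$ nonzero entries. By Lemma~\ref{sparse}(b), for almost every $x_0$ it is a nonzero multiple of a column of $A$.

It remains to pass from columns to factors. Fix a factor $(\tilde a_j,\tilde\psi_j)_j$ of $\tilde\vartheta$. Let $D_r$ be the closed set of $u\in[0,1]$ at which $\psi_{jr}\circ\tilde\psi_j^{-1}(u)$ does not depend on $j$. The sets $D_r$ cover almost all of $[0,1]$, and hence all of it. If $u\in D_r\cap D_{r'}$ with $r\ne r'$, then $\tau_{21}^r$ and $\tau_{21}^{r'}$ agree at $\tilde\psi_1^{-1}(u)$. By (P3) this happens at finitely many points, and there their derivatives differ. Between such points the index $r$ is constant, by connectedness. It cannot change at one of them, since $\tilde\psi_2^{-1}\circ\tilde\psi_1$ is differentiable. Thus $D_r=[0,1]$ for one $r$, and $\tilde\psi_j=h\circ\psi_{jr}$ for a warp $h$.

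At $t=\psi_{jr}^{-1}(u)$, the ratio $\tilde\psi_j'(t)/\psi_{jr}'(t)=h'(u)$ does not depend on $j$. So the vectors $(\tilde a_j\{\psi_{jr}^{-1}(u)\})_j$ and $(a_{jr}\{\psi_{jr}^{-1}(u)\})_j$ are proportional for almost all $u$, and by continuity for all $u$. Both are smooth and nonzero, so their ratio $\kappa(u)$ is smooth and has no zeros. The two factors are equivalent.

Finally, suppose that factor $r$ of $\vartheta$ has no equivalent in $\tilde\vartheta$. For $v=(r,u)$, the vector $A\delta_v\in\clran B$ is then a limit of vectors $Az^k$ with $z^k_v=0$. This contradicts Lemma~\ref{sparse}(a). The factors of $\vartheta$ are pairwise inequivalent by (P2), so $\tilde R\ge R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{noise}]
Label the models so that their orders satisfy $s\le\tilde s$. Let $J$ be a set of $\lfloor p/2\rfloor$ components, and let $A_J$ consist of the corresponding rows of $A$. Both $J$ and $J^c$ have more than $\max(R,\tilde R)$ elements. Conditions (P1)--(P3) pass to subsets of components, so Lemma~\ref{sparse} applies to each of them.

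By a diagonal argument, along some sequence $\eps\to0$ the limits
\[
K_{vv'}=\lim\operatorname{Cov}\big(\langle Z,f_{\delta_v,\eps}\rangle,\langle Z,f_{\delta_{v'},\eps}\rangle\big)
\]
exist for all latent nodes over $O$. By (A1), $M^{-2}I\le K\le M^2I$. Let $\eta$ and $\eta'$ be finitely supported on the components in $J$ and $J^c$ respectively. By (A3) and (\ref{transfer}),
\[
\operatorname{Cov}\big(\langle X,f_{\eta,\eps}\rangle,\langle X,f_{\eta',\eps}\rangle\big)\to\eta^TA_JKA_{J^c}^T\eta'.
\]
Since $A_{J^c}$ is injective, $KA^T_{J^c}$ has dense range. So $A_JKA_{J^c}^T$ has closed range $\clran A_J$ after taking closures, and in particular it is nonzero. If $\tilde s>s$, the second model would give the limit zero. Hence $\tilde s=s$. Along a further subsequence we obtain $A_JKA_{J^c}^T=B_J\tilde KB_{J^c}^T$, and therefore $\clran A_J=\clran B_J$.

Fix a column of $B$. By Lemma~\ref{sparse}(b), its restriction to $J$ equals $\kappa_JA_J\delta_{v_J}$ for some latent node $v_J$ and some $\kappa_J\ne0$. If $J$ and $J'$ differ by one element, then $v_J$ and $v_{J'}$ have at least $R$ common neighbors. This forces $v_J=v_{J'}$: for $R=1$ an observed node has only one neighbor, and for $R\ge2$ the graph has no cycles. Then also $\kappa_J=\kappa_{J'}$. So the whole column is a multiple of a column of $A$.

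The passage from columns to factors is as in Theorem~\ref{main}. Exchanging the two models completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
We have $\sup_\Theta|L_n-\Lambda|\le\|\hat\Sigma_n-\Sigma\|_{\rm op}^{1/2}$, and $\Lambda$ vanishes at the true system. Hence $\Lambda(\hat\vartheta_n)=O_p(\gamma_n^{1/2})$.

If $\Lambda(\vartheta_k)\to0$, every limit point of $\vartheta_k$ satisfies (\ref{compat}), by lower semicontinuity. By the proof of Theorem~\ref{main} and the normalization, such a limit has the true warps up to their order. Label the factors of each system so as to minimize the uniform distance to the true warps. Compactness of $\Theta$ then gives uniform consistency.

Let $u=x_0$ be a point for which Lemma~\ref{sparse} holds, so that $d(u)=1$. Fix $r$, and put $v=(r,u)$, $t_j=\psi_{jr}^{-1}(u)$ and $c_j=(j,t_j)$. It suffices to find a constant $C$ such that
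\[
\max_j|\tilde\psi_{jr}(t_j)-u|\le C\Lambda(\tilde\vartheta)^{1/s}\qquad\text{for all }\tilde\vartheta\in\Theta .
\]
Suppose there is none. Then there are systems $\vartheta_k$ with $\eps_k=\max_j|\psi_{jr}^k(t_j)-u|>0$ and $\Lambda(\vartheta_k)\eps_k^{-s}\to0$. Along a subsequence, $\vartheta_k$ converges to a system with the true warps and with loadings $a_{jr}\cdot(\kappa_r\circ\psi_{jr})$. In particular $\eps_k\to0$. We may also assume that $\{\psi^k_{jr}(t_j)-u\}/\eps_k\to h_j$. Here $h_1=0$ and $\max_j|h_j|=1$.

Let $\eta$ be finitely supported and put $f_k=f_{\eta,\eps_k}$. Since $\Lambda(\vartheta_k)\|f_k\|_2\to0$, relations (\ref{compat}) and (\ref{transfer}) give
\[
\limsup_k\|\cA_{\vartheta_k}^*f_k\|_{-s}\le M^2\|A^T\eta\|.
\]
By Lemma~\ref{local}, the $r$th component of $\cA_{\vartheta_k}^*f_k$ is a finite sum of spikes, up to $o(1)$. Those coming from $c_1,\dots,c_p$ have centers $u+\eps_k\{h_j+o(1)\}$ and widths $\eps_k\{1+o(1)\}$. The others stay away from $u$. So (\ref{gram}) yields
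\[
\frac{\kappa_r(u)^2}{2\pi}\int|\xi|^{-2s}|\hat\phi(\xi)|^2\,\Big|\sum_j\eta_{c_j}A_{c_jv}e^{-i\xi h_j}\Big|^2d\xi\le M^4\|A^T\eta\|^2 .
\]
This extends to all $\eta\in\ell^2$. For $\eta\in\ker A^T$ the exponential sum vanishes identically, so $\sum_{j:h_j=0}\eta_{c_j}A_{c_jv}=0$. Thus $\sum_{j:h_j=0}A_{c_jv}\delta_{c_j}$ lies in $\clran A$. It is nonzero and has fewer than $p$ nonzero entries, which contradicts Lemma~\ref{sparse}(b).
\end{proof}

\subsection{Proofs of the propositions}

\begin{proof}[Proof of Proposition \ref{generic}]
The argument for (P2) is a version of the standard proof that generic homeomorphisms generate a free group (Ghys, 2001). Fix $t\in(0,1)$, a circuit, and $k$ with $t\in I_k$. Let $E$ be the event that following the circuit from $(j_1,t)$ leads back to $(j_1,t)$, and that every edge of type $(j_1,r_1)$ after the first has its observed time outside $I_k$.

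Condition on all coefficients except $\xi=\xi_{j_1r_1k}$. On $E$, all edges of the walk except the first also belong to the graph for $\xi=0$. Following them backwards from $(j_1,t)$ determines a latent time $u$ that does not depend on $\xi$. The equation $\psi_{j_1r_1}(t)=u$ holds for at most one $\xi$. Hence $P(E)=0$.

If $(j_1,t)$ lies on a cycle with distinct nodes, one of these countably many events occurs. By Fubini's theorem, almost surely the nodes on such cycles form a null set, and so do the nodes connected to them. A fixed point of a circuit map gives a closed non-backtracking walk, which cannot exist in a tree. This proves (P2).

The map of a simple circuit is $h^{-1}\circ\psi_{j_1r_1}$, where $h$ does not involve $\psi_{j_1r_1}$. So (P3) fails only if $\psi_{j_1r_1}-h$ has a double zero. Write this difference as $e+c_0\xi_{j_1r_10}\varphi_0$ and condition on $e$. A double zero in $(0,1)$ makes $-c_0\xi_{j_1r_10}$ a critical value of $e/\varphi_0$, which has probability zero by Sard's theorem. A double zero at a given endpoint occurs for only one value of $\xi_{j_1r_10}$.
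\end{proof}

\begin{proof}[Proof of Proposition \ref{sharp}]
Take $a_{jj}=1$ and $a_{jr}=\eps$ for $r\ne j$. When $\eps=0$, the norms $\|\cA_\vartheta^*f\|_{-s}$ and $\|f\|_{-s}$ are equivalent, and this persists for small $\eps>0$. So $X$ itself satisfies (A1).

Given any $p\times p$ array of warps, define $\tilde\vartheta$ in the same way, with its own small $\eps$. Then $\cA_{\tilde\vartheta}$ is invertible on $L^2$ by a Neumann series, and $\|\cA_{\tilde\vartheta}^*f\|_{-s}$ is equivalent to $\|f\|_{-s}$. Hence $\tilde Z=\cA_{\tilde\vartheta}^{-1}X$ satisfies (A1), and $X=\cA_{\tilde\vartheta}\tilde Z$.
\end{proof}

\subsection{Proof of Theorem \ref{shift}}

After translating each $Z_r$, we may assume that all the $\theta_{jr}$ are linearly independent over $\mathbb Q$. Let $\Gamma\subset\RR$ be the group generated by the shifts of both representations, and let $[\theta]$ denote translation by $\theta$. Finite real combinations of the $[\theta]$, $\theta\in\Gamma$, form a ring of Laurent polynomials. Let $\mathbb K$ be its field of fractions. The elements $x_{jr}=a_{jr}[\theta_{jr}]$ are algebraically independent over $\RR$. In this proof put $A=(x_{jr})$ and $B=(\tilde a_{jr}[\tilde\theta_{jr}])$.

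If a row vector $y$ over the ring satisfies $yB=0$, then $(yA)Z=yX=0$. Independence of the translates gives $yA=0$. So over $\mathbb K$, the column space of $A$ is contained in that of $B$. As $A$ has rank $R$, we get $\tilde R=R$, and the two spaces coincide. It remains to show that if $b=Az$ is a column of $B$, then $z\in\mathbb K^R$ has only one nonzero entry. We may assume $R\ge2$ and keep only the first $R+1$ rows. We differentiate the relation, as in the proof of the Mason--Stothers theorem.

Let $v_1,\dots,v_{R+1}$ be the signed maximal minors of $A$, so that $v^TA=0$ and $v^Tb=0$. Define the real vector spaces
\[
E=\operatorname{span}\{v_kb_k:k\le R+1\},\qquad E_r=\operatorname{span}\{v_jx_{jr}:j\le R+1\}.
\]
Then $\dim E\le R$. Also $\dim E_r=R$. Indeed, $\sum_jc_jv_jx_{jr}$ is, up to sign, the determinant of $A$ with the column $(c_jx_{jr})_j$ appended. If the $c_j$ are not all equal, this polynomial is nonzero: set $x_{jr}=1$ for all $j$, and choose the other columns to complete a basis.

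Fix $(j,r)$. Choose an additive map $\chi:\Gamma\to\mathbb Q$ that equals one at $\theta_{jr}$ and zero at the other $\theta_{j'r'}$. The rule $D[\theta]=\chi(\theta)[\theta]$ defines a derivation of $\mathbb K$. Applying $D$ to $b=Az$ and multiplying by $v^T$ gives
\[
v_jx_{jr}z_r=\sum_kv_k\,Db_k\in E,
\]
because $Db_k$ is a rational multiple of $b_k$. Hence $z_rE_r=E$ whenever $z_r\ne0$.

Suppose that two entries, say $z_1$ and $z_2$, are nonzero. Then $(z_1/z_2)E_1=E_2$, so $z_1/z_2=P_1/P_2$ for coprime polynomials in the $x_{jr}$. The polynomial $P_2$ divides every element of $E_1$, and $P_1$ divides every element of $E_2$. The minors $v_j$ are pairwise non-proportional irreducible polynomials of degree $R\ge2$, so $v_1x_{1r}$ and $v_2x_{2r}$ are coprime. Thus $P_1$ and $P_2$ are constants, and $E_1=E_2$. But the elements of $E_1$ are homogeneous of degree two in the first column of $A$, and those of $E_2$ are of degree one. This is a contradiction.

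So each column of $B$ is a multiple of one column of $A$. The multiplier is a ratio of two entries, and hence has the form $\kappa_r[h_r]$. Distinct columns of $B$ correspond to distinct columns of $A$, because $B$ has rank $R$. \qed

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{2pt}

\noindent\hspace*{-1.5em}Anderson, T. W. and Rubin, H. (1956). Statistical inference in factor analysis. \emph{Proceedings of the Third Berkeley Symposium} 5, 111--150.

Antonevich, A. (1996). \emph{Linear Functional Equations: Operator Approach}. Birkh\"auser.

Arribas-Gil, A. and L\'opez-Pintado, S. (2026). Depth-based estimation for multivariate functional data with phase variability. arXiv:2601.22884.

Bordenave, C., Lelarge, M. and Salez, J. (2011). The rank of diluted random graphs. \emph{Annals of Probability} 39, 1097--1121.

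Carroll, C. and M\"uller, H.-G. (2023). Latent deformation models for multivariate functional data and time-warping separability. \emph{Biometrics} 79, 3345--3358.

Carroll, C., M\"uller, H.-G. and Kneip, A. (2021). Cross-component registration for multivariate functional data, with application to growth curves. \emph{Biometrics} 77, 839--851. arXiv:1811.01429.

Chakraborty, A. and Panaretos, V. M. (2021). Functional registration and local variations: identifiability, rank, and tuning. \emph{Bernoulli} 27, 1103--1130.

Ghys, \'E. (2001). Groups acting on the circle. \emph{L'Enseignement Math\'ematique} 47, 329--407.

Harshman, R. A., Hong, S. and Lundy, M. E. (2003). Shifted factor analysis, Part I: models and properties. \emph{Journal of Chemometrics} 17, 363--378.

Heurtebise, A., Chehab, O., Ablin, P. and Gramfort, A. (2025). MVICAD2: multi-view independent component analysis with delays and dilations. arXiv:2501.07426.

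Hong, S. (2009). Warped factor analysis. \emph{Journal of Chemometrics} 23, 371--384.

Omlor, L. and Giese, M. A. (2011). Anechoic blind source separation using Wigner marginals. \emph{Journal of Machine Learning Research} 12, 1111--1148.

Patterson, S. J. (1976). The limit set of a Fuchsian group. \emph{Acta Mathematica} 136, 241--273.

Spielman, D. A., Wang, H. and Wright, J. (2012). Exact recovery of sparsely-used dictionaries. \emph{Proceedings of the 25th Conference on Learning Theory}.

St\"utzle, W., Gasser, T., Molinari, L., Largo, R. H., Prader, A. and Huber, P. J. (1980). Shape-invariant modelling of human growth. \emph{Annals of Human Biology} 7, 507--528.

Yao, F., M\"uller, H.-G. and Wang, J.-L. (2005). Functional data analysis for sparse longitudinal data. \emph{Journal of the American Statistical Association} 100, 577--590.

Y{\i}lmaz, \"O. and Rickard, S. (2004). Blind separation of speech mixtures via time-frequency masking. \emph{IEEE Transactions on Signal Processing} 52, 1830--1847.
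\par\endgroup

\end{document}
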